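\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cX{\mathcal X}
\def\cK{\mathcal K}
\def\cR{\mathcal R}
\def\HK{\mathcal H_K}
\def\ba{\mathbf a}
\def\ii{\mathrm i}

\title{Learning Nonlinear Functionals on an Unknown RKHS\\ from Few Point Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Functional data are often recorded with noise at a few scattered locations, and the space they come from is rarely known. We determine how accurately a H\"older functional on the unit ball of a reproducing kernel Hilbert space (RKHS) can be learned from $n$ training functions with $N$ readings each. For general H\"older kernels, and $\log n$ above a fixed power of $\log N$, one formula gives the minimax risk up to a power of $\log N$. It combines the covering radius of the ball with the power function of a regularized kernel. A single learner, whose output is a ReLU network on point evaluations, attains this risk for all kernels simultaneously. It is not given the kernel, the domain, the law of the locations, or the law of the noise. We evaluate the formula for Sobolev, inverse multiquadric, Gaussian and toroidal kernels. The functional can often be learned far more accurately than any training function can be reconstructed.
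\end{abstract}

\section{Introduction}
This paper concerns the number of point evaluations needed to learn a nonlinear functional on an RKHS. We ask two questions. What is the best accuracy when every training function is seen at only $N$ points? Can it be reached without knowing the kernel?

Both questions arise from the work of Zhou, Suh, Cheng and Huo \cite{ZSCH}. They feed point values of the input function to a standard network, and they stress that this architecture requires neither the kernel nor the domain. Their analysis replaces each input by its kernel interpolant, at a cost measured by the power function. It gives upper bounds for exact values on a common set of points, with tuning that depends on the kernel.

We answer both questions for noisy readings at independent random locations, the usual model for sparse functional data. The power function again governs the answer, but in a different way, because an optimal learner need not reconstruct its inputs. A few readings of one function give unbiased, very noisy estimates of polynomials in that function. Averaging over the training set removes the noise. Since the square of an RKHS norm is itself a polynomial, the same averages also reveal which kernels fit the data.

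\subsection{Related Works}
\subsubsection{Networks for Functionals}
Network approximation of functionals goes back to \cite{ChenChen,MH}. Recent upper bounds include \cite{ZSCH,Shi,Li}. For fully observed inputs, Meister \cite{Meister} obtained optimal regression rates from metric entropy, and \cite{AMP,Liu} study minimax rates for Lipschitz operators under product measures. Subedi and Tewari \cite{ST} study training from outputs given on a coarse grid. For the recovery of a single RKHS function, Neumayer and Ullrich \cite{NU} compare point values with arbitrary linear measurements for every bounded kernel.

\subsubsection{Few Observations per Individual}
Cai and Yuan \cite{CY} found the transition between sparse and dense sampling for the mean function, and showed that common and independent locations behave differently. Yan and Yao \cite{YY} treat functional linear regression. These targets depend on moments of order at most two.

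The closest antecedent of our result is the estimation of a population of coin biases from $n$ coins with $N$ tosses each. Its Wasserstein rate is $\max\{N^{-1},(N\log n)^{-1/2}\}$ in the sparse range \cite{TKV,VKVK}. This is the value of our formula for the constant kernel. We borrow moment-matching priors and unbiased polynomial estimation from this literature \cite{LNS}, as well as localization by a pilot estimate \cite{HJW}. We know of no earlier result that identifies the risk for general kernels or attains it with the kernel unknown.

\subsection{Problem Formulation}
Let $K$ be a Mercer kernel on a compact metric space $(\cX,d_\cX)$, normalized by $\max_xK(x,x)=1$. Write $K_x=K(\cdot,x)$ and
\[
\cK=\{f\in\HK:\|f\|_{\HK}\le1\}.
\]
Thus $\|f\|_\infty\le1$ on $\cK$. Let $(f,Y)$ have law $\rho$ on $\cK\times[-1,1]$, with first marginal $\rho_\cK$. We use the regularity condition of \cite{ZSCH}, with constant one.

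\begin{assumption}\label{as:F}
The conditional mean $\EE[Y\mid f]$ has a version $F_\rho:\cK\to[-1,1]$ with $|F_\rho(f)-F_\rho(g)|\le\|f-g\|_\infty^s$, where $0<s\le1$.
\end{assumption}

Let $\mu$ be a probability measure on $\cX$. Given $(f,Y)$, the \emph{readings} $(t_1,Z_1),\dots,(t_N,Z_N)$ are i.i.d., with a law that does not depend on $Y$, and
\begin{equation}\label{eq:model}
t_k\sim\mu,\qquad \EE[Z_k\mid f,t_k]=f(t_k),\qquad \operatorname{Var}(Z_k\mid f,t_k)\le1.
\end{equation}
This includes exact values, Gaussian noise and binary readings. A \emph{record} consists of $Y$ and the $N$ readings. The training set consists of $n$ independent records. The minimax risk is
\[
\cR(n,N)=\inf_{\widehat F}\ \sup\ \EE\|\widehat F-F_\rho\|_{L^2(\rho_\cK)}^2 .
\]
The supremum runs over all $\rho$ satisfying Assumption~\ref{as:F} and all noise laws satisfying \eqref{eq:model}. The infimum runs over all estimators, including those that know $\cX$, $K$ and $\mu$. The loss concerns the functional itself. Only the training inputs are limited to $N$ readings; the learned network may evaluate a new input exactly on a finer set.

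Our learner is given $s$, the distances between observed locations, and two numbers $h,M$ with the following property.

\begin{assumption}\label{as:K}
We have $M\ge N\ge3$ and $h>0$. Every closed ball of radius $h$ in $\cX$ has $\mu$-measure at least $1/M$, and $\|K_x-K_y\|_{\HK}\le1/N$ whenever $d_\cX(x,y)\le5h$.
\end{assumption}

Such numbers exist for every Mercer kernel and every $\mu$ of full support. If $K$ is H\"older continuous and small balls have measure at least a power of their radius, then $1/h$ and $M$ can be fixed powers of $N$. Only $\log M$ enters the bounds. We write $\widehat\cR(n,N)$ for the worst-case risk of our learner, so that $\cR\le\widehat\cR$.

\subsection{Main Contributions}
Throughout the paper,
\begin{equation}\label{eq:L}
L=\min\{N,\lceil\log n\rceil\},\qquad \tau=\frac NL,\qquad
\|f\|_\tau^2=\|f\|_{\HK}^2+\tau\|f\|_{L^2(\mu)}^2 .
\end{equation}
The smallest power function of this norm over sets of fewer than $k$ points is
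\[
p_k=\inf_{\bar t\subset\cX,\ |\bar t|<k}\ \sup\{\|f\|_\infty:\ \|f\|_\tau\le1,\ f|_{\bar t}=0\}.
\]
Let $\eta_n$ be the infimum of the radii with which $n$ balls of $C(\cX)$ cover $\cK$, and put
\begin{equation}\label{eq:Psi}
\Psi=\frac1L\max_{1\le k\le L}\sqrt k\,p_k .
\end{equation}
Our main result, Theorem~\ref{thm:general}, states that for $\log n\ge C_0(\log M)^4$,
\[
c\,(\eta_n+\Psi)^{2s}\ \le\ \cR(n,N)\ \le\ \widehat\cR(n,N)\ \le\ C\big(\eta_n+(\log M)^{9/2}\,\Psi\big)^{2s},
\]
with absolute constants. It assumes nothing about eigenvalue decay, eigenfunctions or translation invariance.

Our first contribution is the formula. The term $\eta_n$ is present even with fully observed inputs, and $\Psi$ is the price of having $N$ readings. The second is that ignorance of the kernel costs at most the displayed logarithm. Once $\eta_n$ dominates the upper bound, it costs only a constant.

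\subsection{Organization of this work}
Section~\ref{sec:mot} gives motivating examples. Sections~\ref{sec:specific}, \ref{sec:torus} and \ref{sec:general} state results for specific, toroidal and general kernels. Section~\ref{sec:method} constructs the learner, and Section~\ref{sec:end} discusses what remains open. Appendix~\ref{app:lem} proves the supporting lemmas and Appendix~\ref{app:main} proves the main results.

\section{Motivations}\label{sec:mot}
\noindent\underline{\bf Example 1: Longitudinal Regression}

\smallskip
A cohort study measures a marker for each of $n$ subjects at $N$ irregular visits. The outcome may depend nonlinearly on the whole trajectory, for instance through its peak. A study design must balance subjects against visits, without knowing the function space of the trajectories.

\medskip
\noindent\underline{\bf Example 2: Surrogates from Field Measurements}

\smallskip
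Let $F(f)$ be the terminal state of a differential equation with forcing $f$. In field experiments, $f$ is known only through scattered noisy readings, possibly on a curve or surface that has not been mapped. The surrogate is later applied to forcings specified by the user, which can be evaluated anywhere.

\section{Main Results I: Learning Rates for Specific Kernels}\label{sec:specific}
Here $\cX=[0,1]^d$, and $\mu$ has a density bounded above and away from zero. The learner is run with $1/h$ and $M$ equal to suitable fixed powers of $N$. We say that \emph{the rate is $\phi$} if
\[
c\,\phi^{2s}\le\cR(n,N)\le\widehat\cR(n,N)\le C(\log N)^C\phi^{2s}
\]
for $N\ge3$ and $\log n\ge C(\log N)^4$, with constants independent of $n$ and $N$.

\subsection{Functionals on Sobolev Spaces}
\begin{theorem}[Sobolev kernels]\label{thm:sob}
Let $\HK=W_2^r([0,1]^d)$ with an equivalent norm, and let $a=r/d>1/2$. The rate is
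\[
\phi=\begin{cases}
L^{-a},&a\le1,\\[1mm]
L^{-a}+L^{-1}(L/N)^{\frac{a-1}{2a}},&a>1.
\end{cases}
\]
For $a\le1$ the lower bound holds even if the readings are exact.
\end{theorem}

\subsection{Inverse Multiquadric and Gaussian Kernels}
\begin{theorem}[Analytic kernels]\label{thm:gauss}
Let $K(x,y)$ be $(1+|x-y|^2/\sigma^2)^{-\beta}$ or $e^{-|x-y|^2/(2\sigma^2)}$, with $\sigma,\beta>0$. In the range $\log n\ge C(\log N)^{\max\{4,d+1\}}$, the rate is $\phi=(NL)^{-1/2}$.
\end{theorem}

\subsection{Comparison Across Kernel Classes}
Table~\ref{tab} compares these rates with the usual uniform-norm error of estimating one function from $N$ noisy values.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Kernel & One function & $\phi$ for $N\le\log n$ & $\phi$ for $N\ge\log n$\\ \hline
Sobolev, $a\le1$ & $N^{-\frac{2a-1}{4a}}$ & $N^{-a}$ & $(\log n)^{-a}$\\ \hline
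Sobolev, $a>1$ & $N^{-\frac{2a-1}{4a}}$ & $N^{-1}$ & $(\log n)^{-a}+N^{-\frac{a-1}{2a}}(\log n)^{-\frac{a+1}{2a}}$\\ \hline
Analytic & $N^{-1/2}$ & $N^{-1}$ & $(N\log n)^{-1/2}$\\ \hline
\end{tabular}
\caption{Rates up to powers of $\log N$, in the ranges of Theorems~\ref{thm:sob} and~\ref{thm:gauss}.}\label{tab}
\end{table}

Up to powers of $\log\log n$, Sobolev inputs can be treated as fully observed once $N$ reaches $\log n$ if $r\le d$, and $(\log n)^{1+2r/d}$ if $r>d$. For analytic kernels and large $n$, the rate is the square of the reconstruction error.

\subsection{Comparison with Fixed Discretizations}
A common grid and a fixed basis expansion both apply the same linear functionals to every training input. Such discretizations can need exponentially more measurements per input.

\begin{corollary}[Dependence on the dimension]\label{cor:dim}
Let $K$ be the Gaussian kernel of width $\sigma$ on $[0,1]^d$ and let $\mu$ be uniform. There are $c_\sigma,C_\sigma>0$, independent of $d$, with the following properties.
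\begin{enumerate}
\item[(i)] With $N\ge3$ noisy readings at independent locations and suitable $h,M$,
\[
\limsup_{n\to\infty}\widehat\cR(n,N)\le C_\sigma\left(\frac{(d\log(dN))^9}{N}\right)^{s}.
\]
\item[(ii)] Suppose instead that all training inputs are observed, without noise, through the same $N\le e^{c_\sigma d}/8$ bounded linear functionals. Then the minimax risk is at least $1/8$ for every $n$.
\end{enumerate}
\end{corollary}

\section{Main Results II: Learning Rates on the Torus}\label{sec:torus}
For periodic translation-invariant kernels, the price of sparse readings can be computed from the Fourier coefficients, whatever their pattern of decay.

\begin{theorem}[Toroidal kernels]\label{thm:torus}
Let $\mu$ be uniform on $\mathbb T^d$ and let $K$ be a H\"older continuous translation-invariant kernel. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its Fourier coefficients in decreasing order. The rate is
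\[
\phi=\eta_n+\frac1L\max_{1\le k\le L}\Big(k\sum_{i\ge k}\min\Big\{\lambda_i,\frac LN\Big\}\Big)^{1/2}.
\]
\end{theorem}

\section{Main Results III: Learning on a General, Unknown RKHS}\label{sec:general}
\begin{theorem}[Minimax risk and adaptation to the kernel]\label{thm:general}
There are absolute constants $c,C,C_0>0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] \textbf{Lower bound.} For all $\cX,K,\mu$, all $n\ge2$ and all $N\ge1$,
\[
\cR(n,N)\ge c\,(\eta_n+\Psi)^{2s}.
\]
If $N\ge\log n$, this holds even when the noise is known to be standard Gaussian.

\item[(ii)] \textbf{One learner for all kernels.} Let $\log n\ge C_0(\log M)^4$. There is a learner that uses only $s,h,M$, the records, and the distances between their locations, such that for every $\cX,K,\mu$ satisfying Assumption~\ref{as:K},
\[
\widehat\cR(n,N)\le C\big(\eta_n+(\log M)^{9/2}\,\Psi\big)^{2s}.
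\]
Its output has the form $\widehat F(f)=\widehat G(f(\bar z))$. Here $\bar z$ consists of at most $M$ of the observed locations, and $\widehat G$ is a ReLU network of depth $O(\log n)$ with $O(n)$ nonzero parameters.
\end{enumerate}
Both statements remain true if, in the definition of $p_k$, the spaces $\{f:f|_{\bar t}=0\}$ are replaced by arbitrary closed subspaces of codimension less than $k$.
\end{theorem}

If $K(x,x)=1$, then $\|K_x\|_\tau^2\le2\tau$, so $p_1\ge(2\tau)^{-1/2}$. Also $p_k\le1$. With either definition of $p_k$, therefore,
\begin{equation}\label{eq:range}
\frac1{2N}\le(2NL)^{-1/2}\le\Psi\le L^{-1/2}.
\end{equation}

\begin{remark}[Larger $N$]
Suppose that $K$ is H\"older continuous and that small balls have measure at least a power of their radius. Comparing $f(x)$ with its average over a small ball gives $\Psi\le p_1\le C\tau^{-c}$, with constants depending on $K$ and $\mu$. Suppose also that $\eta_n$ is at least a negative power of $\log n$, as for Sobolev kernels. Then $\eta_n$ already dominates the upper bound when $\log N\asymp(\log n)^{1/4}$. For larger $N$, the learner can discard the surplus readings and is optimal up to a constant.
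\end{remark}

\section{Overview of Method and Proof Strategy}\label{sec:method}
The learner has four steps:
\begin{enumerate}
\item discretize the domain, using the pooled locations;
\item select an ellipsoid containing almost all inputs, using one moment tensor;
\item replace each record by signed weights on a net of that ellipsoid;
\item fit a network by weighted least squares.
\end{enumerate}

Put $\gamma=\log M$. If $N<C_0\gamma^4$, then $\gamma^{9/2}\Psi\ge1/(2C_0)$ by \eqref{eq:range}, and the zero network satisfies Theorem~\ref{thm:general}(ii). We therefore assume $L\ge C_0\gamma^4$. Take four disjoint groups of $n_0=\lfloor n/4\rfloor$ records, and set
\[
Q=\Big\lfloor\frac L{100\gamma}\Big\rfloor,\qquad
D=\Big\lfloor\frac{c_0L}{\gamma^3}\Big\rfloor,\qquad
J=\big\lceil n^{1-1/(10\gamma)}\big\rceil .
\]
The small absolute constant $c_0$ is fixed in the proof of Lemma~\ref{lem:weights}. We then take $C_0$ large. In particular $D\ge3\gamma$, $Q\ge2\gamma$, $JM\le2n$ and $n\ge M^{C_0}$. If a step below is undefined or yields more than $M$ cells, the learner returns zero. In this section and Appendix~\ref{app:lem}, $C$ denotes absolute constants.

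\subsection{Discretization of the Domain}
Take the first location of each record in the first group. Among these, select greedily a maximal set $\bar z=\{z_1,\dots,z_m\}$ with mutual distances greater than $2h$. Let $\cX_1,\dots,\cX_m$ be its Voronoi cells, with ties broken by index. Let $w_u$ be the fraction of records in the second group whose first location lies in $\cX_u$. Define
\[
\theta_u(f)=\frac1{w_u}\int_{\cX_u}f\,d\mu,\qquad
\langle v,v'\rangle_w=\sum_uw_uv_uv'_u,\qquad |v|_w^2=\langle v,v\rangle_w .
\]

\begin{lemma}\label{lem:cells}
With probability at least $1-M^{-2}$, we have $m\le M$, $w_u\ge1/(2M)$ and $\mu(\cX_u)\le\frac43w_u$ for all $u$, and
\begin{equation}\label{eq:cells}
|f(x)-f(z_u)|\le\frac1N,\qquad|\theta_u(f)-f(z_u)|\le\frac2N\qquad(f\in\cK,\ x\in\cX_u).
\end{equation}
\end{lemma}

We condition on this event from now on. Let $U$ be the index of the cell containing the location of a reading $(t,Z)$. For fixed $f\in\cK$, with $\theta=\theta(f)$, the bound $\EE[Z^2\mid f,t]\le2$ gives
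\begin{equation}\label{eq:one}
\EE[Z\ba_U]=\langle\ba,\theta\rangle_w,\qquad \EE[Z^2\ba_U^2]\le3|\ba|_w^2\qquad(\ba\in\RR^m).
\end{equation}

\subsection{Selection of the Kernel}
A \emph{candidate} is a positive definite rational $m\times m$ matrix $A\preceq M^2I$. It plays the role of an inverse Gram matrix. Put $\|v\|_A^2=v^TAv$ and $\|v\|_{A,\tau}^2=\|v\|_A^2+\tau|v|_w^2$, and define
\[
p_k(A)=\min_{\operatorname{codim}V<k}\ \max\{|v|_\infty:v\in V,\ \|v\|_{A,\tau}\le1\},\qquad
\Psi(A)=\frac1L\max_{k\le L}\sqrt k\,p_k(A).
\]
Let $\eta(A)$ be the least radius with which $J$ balls of $\ell_\infty^m$ cover $\{v:\|v\|_A\le3\}$. Let $g_1,\dots,g_J$ be the centers of such a cover. The accuracy promised by $A$ is
\[
\varepsilon(A)=\eta(A)+\gamma^{9/2}\Psi(A)+1/N .
\]

For a reading, let $\vartheta\in\RR^m$ have entry $Z/w_U$ in position $U$ and zeros elsewhere. Let $\widehat T$ be the average of $\vartheta_1\otimes\cdots\otimes\vartheta_{2Q}$ over the third group, using the first $2Q$ readings of each record. Then $\langle\widehat T,A^{\otimes Q}\rangle$ is an unbiased estimate of $\EE\|\theta(f)\|_A^{2Q}$. We \emph{accept} $A$ if this estimate is at most $2$. Let $\widehat A$ be the first accepted candidate, in a fixed enumeration, for which $\varepsilon(A)$ is at most twice its infimum over accepted candidates.

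\begin{lemma}\label{lem:select}
With probability at least $1-M^{-2}$,
\[
\varepsilon(\widehat A)\le C(\eta_n+\gamma^{9/2}\Psi),\qquad
\rho_\cK\{f:\|\theta(f)\|_{\widehat A}>3\}\le3\cdot9^{-Q}.
\]
This holds with either definition of $p_k$.
\end{lemma}

\subsection{Signed Weights in Place of Reconstruction}
The next lemma is the main step. The weights it produces are large and may be negative. Their \emph{expectation} is nearly a probability vector concentrated near the true input, even though the readings cannot locate that input so precisely.

\begin{lemma}\label{lem:weights}
For each candidate $A$ there are real statistics $W_1,\dots,W_J$ of the readings of one record with the following properties. Expectations are conditional on $f\in\cK$.
\begin{enumerate}
\item[(a)] We always have $\EE\big(\sum_j|W_j|\big)^2\le e^Q$.
\item[(b)] If $\|\theta(f)\|_A\le3$, there is a probability vector $\pi(f)$, measurable in $f$, with
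\[
\sum_j|\EE W_j-\pi_j(f)|\le CM^{-2},\qquad
\sum_j\pi_j(f)\,|g_j-\theta(f)|_\infty^2\le C\varepsilon(A)^2 .
\]
\end{enumerate}
\end{lemma}

To prove it, we estimate the \emph{square root} of a narrow density centered at $\theta(f)$, twice and independently, and multiply the two estimates. Plancherel's theorem then controls the bias and the variance without any factor exponential in $m$.

\subsection{Fitting the Network}
Take $A=\widehat A$, $\varepsilon=\varepsilon(\widehat A)$ and $\Lambda=\varepsilon^{s-1}$. Let $\widehat S_j^0$ and $\widehat S_j^1$ be the averages of $W_j$ and $YW_j$ over the fourth group. Let $\widehat v$ be the solution of least Euclidean norm of the convex program
\begin{equation}\label{eq:fit}
\min_{v\in[-1,1]^J}\ \sum_j\big((\widehat S_j^0)_+\,v_j^2-2\widehat S_j^1v_j\big)
\quad\text{subject to}\quad|v_j-v_{j'}|\le\Lambda|g_j-g_{j'}|_\infty .
\end{equation}
With $\operatorname{clip}$ denoting truncation to $[-1,1]$, the output is
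\[
\widehat G(x)=\operatorname{clip}\Big(\min_j\big\{\widehat v_j+\Lambda|x-g_j|_\infty\big\}\Big).
\]
This function is $\Lambda$-Lipschitz and satisfies $\widehat G(g_j)=\widehat v_j$. Binary trees of maxima and minima realize it as a ReLU network of depth $O(\log n)$ with $O(Jm)=O(n)$ nonzero parameters.

\section{Remarks, Conclusions and Future Work}\label{sec:end}
A covering radius and a regularized power function determine the risk of learning H\"older functionals from sparse noisy readings. The proposal of \cite{ZSCH} to work from point values without a kernel is thus justified statistically: the kernel can be withheld from the whole training procedure at only logarithmic cost.

Several questions remain. We have not optimized the exponent $9/2$, and we do not know whether some logarithmic loss is necessary. For analytic kernels, very large $N$ is outside the range of our matching bounds. The upper bound covers exact readings, but the general lower bound uses noise, which is binary when $N<\log n$. We do not have a formula for exact readings and arbitrary kernels. Finally, although \eqref{eq:fit} is convex, we give no efficient algorithm for selecting $\widehat A$ or computing the weights.

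\appendix
\section{Proof of Supporting Lemmas}\label{app:lem}

\subsection{Discretization and Kernel Selection}
\begin{proof}[Proof of Lemma~\ref{lem:cells}]
A subset of $\cX$ with mutual distances greater than $2h$ has at most $M$ points, because the $h$-balls around them are disjoint. Hence $m\le M$. Also $\cX_u$ contains the $h$-ball around $z_u$, so $\mu(\cX_u)\ge1/M$.

Fix a maximal such subset of $\cX$. Except with probability $Me^{-n_0/M}$, each of its $h$-balls contains a first location from the first group. Every point of $\cX$ is then within $2h+h+2h$ of $\bar z$. This gives the first inequality in \eqref{eq:cells}.

By Chebyshev's inequality, $|w_u/\mu(\cX_u)-1|\le1/(2M)$ for all $u$, except with probability $4M^4/n_0$. In that case $|\mu(\cX_u)/w_u-1|\le1/M$, and the remaining claims follow. The two failure probabilities sum to at most $M^{-2}$, since $n\ge M^{C_0}$.
\end{proof}

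The next lemma uses the standard comparison of local and global entropy; see \cite{YB}.

\begin{lemma}\label{lem:entropy}
We have $\eta_J\le\max\{1/N,\,32\eta_n\}$.
\end{lemma}
\begin{proof}
Let $P(\delta)$ be the largest size of a subset of $\cK$ with mutual distances greater than $\delta$. Define $P'(\delta)$ in the same way for $\{g\in2\cK:\|g\|_\infty\le2\delta\}$. Covering $\cK$ by $P(2\delta)$ balls of radius $2\delta$ centered in $\cK$ gives $P(\delta)\le P(2\delta)P'(\delta)$. By scaling and convexity, $P'$ is nonincreasing. Also $P(2)=1$.

Suppose $1/N\le\delta<\eta_J$. Iterating $\lceil\log_2(2/\delta)\rceil\le4\gamma$ times gives $J<P(\delta)\le P'(\delta)^{4\gamma}$. Let $g$ and $g'$ range over sets attaining $P(\delta)$ and $P'(\delta)$. The points $g/2+g'/16$ lie in $\cK$ and have mutual distances greater than $\delta/16$. There are more than $J^{1+1/(4\gamma)}\ge n$ of them, so $\eta_n\ge\delta/32$.
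\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We have $\EE[\vartheta\mid f]=\theta(f)$ and $\EE[|\vartheta|_2^2\mid f]\le3\sum_uw_u^{-1}\le M^4$. Thus $\widehat T$ has mean $T=\EE\,\theta(f)^{\otimes2Q}$, and $\EE|\widehat T-T|_2^2\le M^{8Q}/n_0$. Hence $|\widehat T-T|_2\le M^{-3Q}$, except with probability
\[
M^{14Q}/n_0\le n^{0.28}/n_0\le M^{-2}.
\]
Every candidate has Frobenius norm at most $M^3$. On this event, all the estimates $\langle\widehat T,A^{\otimes Q}\rangle$ therefore have error at most one. Every accepted $A$ satisfies $\EE\|\theta(f)\|_A^{2Q}\le3$, and Markov's inequality gives the second claim.

It remains to exhibit a good accepted candidate. Define a positive definite matrix $A_*$ by
\[
\|v\|_{A_*}^2=\min_{f\in\HK}\big\{\|f\|_{\HK}^2+M^2|v-\theta(f)|_2^2\big\}.
\]
Then $A_*\preceq M^2I$, and $\|\theta(f)\|_{A_*}\le1$ on $\cK$. The minimizer $f_v$ is linear in $v$. If $\|v\|_{A_*}\le1$, then $f_v\in\cK$, and \eqref{eq:cells} gives
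\[
|v_u-f_v(z_u)|\le3/N,\qquad|v_u-f_v(x)|\le4/N\quad(x\in\cX_u).
\]
The first inequality implies $\eta(A_*)\le3\eta_J+9/N$. If $\|v\|_{A_*,\tau}\le1$, the second gives
\[
\sqrt\tau\,\|f_v\|_{L^2(\mu)}\le\sqrt{4/3}+4\sqrt\tau/N\le4,
\]
so $\|f_v\|_\tau\le5$. The preimage under $v\mapsto f_v$ of a subspace of codimension less than $k$ also has codimension less than $k$. Consequently $p_k(A_*)\le5p_k+3/N$. By \eqref{eq:range} and Lemma~\ref{lem:entropy},
\[
\varepsilon(A_*)\le C(\eta_n+\gamma^{9/2}\Psi).
\]
A rational matrix with $A_*/2\preceq A\preceq A_*$ is an accepted candidate, and $\varepsilon(A)\le\sqrt2\,\varepsilon(A_*)$.
\end{proof}

\subsection{Construction of the Signed Weights}
Fix $f\in\cK$ and write $\theta=\theta(f)$. For a random variable, $\|\cdot\|_{L^p}$ denotes its $p$-th moment norm. The first part of the next lemma is the median-of-means estimate \cite{NY}.

\begin{lemma}\label{lem:phase}
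Let $D,b\ge1$ be arbitrary integers. Let $x=\langle\ba,\theta\rangle_w$ and $x^0=\langle\ba^0,\theta\rangle_w$, where $\ba,\ba^0\in\RR^m$.
\begin{enumerate}
\item[(a)] A statistic $\widehat x$ of at most $4Db$ readings satisfies $\|\widehat x-x^0\|_{L^{2D}}\le6|\ba^0|_w/\sqrt b$.
\item[(b)] A complex statistic $\Theta$ of at most $5Db$ readings satisfies
\[
|\EE\Theta-e^{\ii x}|\le\Big(\frac CD\Big(|x-x^0|+\frac{|\ba^0|_w}{\sqrt b}\Big)\Big)^{D},\qquad
\EE|\Theta|^2\le\big(C(1+|\ba|_w+|\ba^0|_w)\big)^{2D}.
\]
\end{enumerate}
Both statistics are jointly measurable in the readings and $(\ba,\ba^0)$.
\end{lemma}
\begin{proof}
Average $Z\ba^0_U$ over each of $4D-1$ disjoint sets of $b$ readings, and let $\widehat x$ be the median. By \eqref{eq:one}, each average has variance at most $\varsigma^2=3|\ba^0|_w^2/b$. The median deviates by more than $t\varsigma$ only if at least $2D$ averages do. This has probability at most $(2/t)^{4D}$. Integration gives $\EE|\widehat x-x^0|^{2D}\le2(2\varsigma)^{2D}$, which proves (a).

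Let $X_1,\dots,X_{D-1}$ be the values of $Z\ba_U$ at fresh readings, and put
\[
\Theta=e^{\ii\widehat x}\sum_{k=0}^{D-1}\frac{\ii^k}{k!}\prod_{i=1}^k(X_i-\widehat x).
\]
Given $\widehat x$, its mean is the Taylor polynomial of $e^{\ii x}$ around $\widehat x$. The error is at most $|x-\widehat x|^D/D!$. Part (a) and $D!\ge(D/e)^D$ give the bias bound. Conditional independence gives
\[
\|\Theta\|_{L^2}\le\sum_{k<D}\frac1{k!}\big(\sqrt3|\ba|_w+\|\widehat x\|_{L^{2D}}\big)^k .
\]
Since $|x^0|\le\sqrt3|\ba^0|_w$ by \eqref{eq:one}, we have $\|\widehat x\|_{L^{2D}}\le8|\ba^0|_w$. The second bound follows.
\end{proof}

We use the unitary Fourier transform $\mathcal F$ with kernel $e^{-\ii\langle\xi,y\rangle}$. Smoothing by the square of a band-limited function is a classical device in multivariate Jackson theorems \cite{NS,Yudin}.

\begin{lemma}\label{lem:probe}
Let $H$ be a Euclidean space of dimension $k\ge1$. There is a unit vector $\psi\in L^2(H)$ such that $\mathcal F\psi$ is supported in the ball of radius $\sqrt k$, and a random vector $y$ with density $|\psi|^2$ satisfies
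\begin{equation}\label{eq:max}
\EE\max_{u\le m}\langle y,v_u\rangle^2\le C\log(2m)\max_u\|v_u\|^2\qquad(v_1,\dots,v_m\in H).
\end{equation}
\end{lemma}
\begin{proof}
Take $\mathcal F\psi(\xi)$ proportional to $(1-\|\xi\|^2/k)_+^k$. Under the density $|\mathcal F\psi|^2$, the variable $t=\|\xi\|^2/k$ has law $\operatorname{Beta}(k/2,2k+1)$. By Plancherel's theorem,
\[
\EE\|y\|^2=\int\|\nabla\mathcal F\psi\|^2=4k\,\EE\frac t{(1-t)^2}=\frac{5k^2}{2(2k-1)}\le\frac{5k}2 .
\]
The law of $y$ is orthogonally invariant. The left side of \eqref{eq:max} therefore equals $\EE\|y\|^2/k$ times its value for a standard Gaussian vector. The Gaussian maximal inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
In this proof $\|v\|=\|v\|_{A,\tau}$, with inner product $[\cdot,\cdot]$.

\emph{Step 1: spectral splitting.}
Choose a $\langle\cdot,\cdot\rangle_w$-orthonormal basis that diagonalizes the form $\|\cdot\|_A^2$, with diagonal entries $\alpha_i$. Since $w_u\ge1/(2M)$, we have $\alpha_i\le2M^3$. Let $B$ multiply the $i$-th basis vector by $\alpha_i+\tau$, so that $[v,v']=\langle Bv,v'\rangle_w$. Let $\Pi$ project onto the basis vectors with $\alpha_i\le\tau$. It is orthogonal for both inner products and commutes with $B$. Comparing coefficients gives
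\begin{equation}\label{eq:split}
|Bv|_w^2\le3M^3\|v\|^2,\qquad|B\Pi v|_w^2\le2\tau\|v\|^2,\qquad\|\theta-\Pi\theta\|^2\le2\|\theta\|_A^2 .
\end{equation}

\emph{Step 2: dyadic blocks.}
Put $q=\lfloor\log_2L\rfloor$, so that $q+1\le3\gamma$. For $0\le\ell\le q$, let $V_\ell$ be the intersection of fixed subspaces attaining $p_1(A),p_2(A),p_4(A),\dots,p_{2^\ell}(A)$. Thus $V_0=\RR^m$. Put $H_\ell=V_\ell\ominus V_{\ell+1}$ for $\ell<q$, and $H_q=V_q$. These spaces form an orthogonal decomposition of $\RR^m$, with projections $P_\ell$. Blocks of dimension zero are omitted below. We have $\dim H_\ell<2^{\ell+1}$ for $\ell<q$, and
\begin{equation}\label{eq:beta}
|v|_\infty\le\beta_\ell\|v\|\quad(v\in H_\ell),\qquad\beta_\ell=2^{-\ell/2}L\Psi(A).
\end{equation}
Let $\sigma_\ell=C_12^{\ell/2}/D$, where $C_1\ge1$ is a large absolute constant. Define
\[
x_\ell=\frac{P_\ell\theta}{\sigma_\ell}\quad(\ell<q),\qquad
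x_q=\frac{P_q(\theta-\Pi\theta)}{\sigma_q},\qquad\zeta=P_q\Pi\theta .
\]
Then $\theta=\zeta+\sum_\ell\sigma_\ell x_\ell$. For $\ell<q$, take $\psi_\ell\in L^2(H_\ell)$ from Lemma~\ref{lem:probe}. Let $\psi_q$ be the square root of the standard Gaussian density on $H_q$. It also satisfies \eqref{eq:max}, and $|\mathcal F\psi_q|^2$ is the centered Gaussian density with covariance $I/4$.

\emph{Step 3: estimating a translate of $\psi_\ell$.}
For each $\xi\in H_\ell$, apply Lemma~\ref{lem:phase}(b) with $b=\lceil\tau\rceil$ and
\[
(\ba,\ba^0)=\begin{cases}
\sigma_\ell^{-1}(B\xi,\ B\Pi\xi),&\ell<q,\\
\sigma_q^{-1}(B(I-\Pi)\xi,\ 0),&\ell=q.
\end{cases}
\]
In both cases $\langle\ba,\theta\rangle_w=[\xi,x_\ell]$. Use the same readings for all $\xi\in H_\ell$, and call the result $\Theta_\xi$. Define $\Phi_\ell$ by $\mathcal F\Phi_\ell(\xi)=\overline{\Theta_\xi}\,\mathcal F\psi_\ell(\xi)$.

By \eqref{eq:split} and $\sigma_\ell^{-1}\le M$, both $|\ba|_w$ and $|\ba^0|_w$ are at most $M^3\|\xi\|$. Under $|\mathcal F\psi_\ell|^2$, the $L^{2D}$ norm of $\|\xi\|$ is at most $\sqrt{mD}\le M$. Hence, for every $f\in\cK$,
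\begin{equation}\label{eq:var}
\EE\int|\Phi_\ell|^2\le M^{CD}.
\end{equation}

Now suppose $\|\theta\|_A\le3$. For $\ell<q$ and $\xi$ in the support of $\mathcal F\psi_\ell$, \eqref{eq:split} gives
\[
|\langle\ba-\ba^0,\theta\rangle_w|+\frac{|\ba^0|_w}{\sqrt b}
\le\frac{(\sqrt{18}+\sqrt2)\|\xi\|}{\sigma_\ell}\le\frac{8D}{C_1}.
\]
For $\ell=q$, the variable $[\xi,x_q]$ is Gaussian under $|\mathcal F\psi_q|^2$. Its $L^{2D}$ norm is at most $3\sqrt D/\sigma_q\le5D/C_1$, because $D\le2^{q+1}$. The Fourier transform of $\psi_\ell(\cdot-x_\ell)$ is $e^{-\ii[\xi,x_\ell]}\mathcal F\psi_\ell(\xi)$. For $C_1$ large, Lemma~\ref{lem:phase}(b) and Plancherel's theorem thus give, in both cases,
\begin{equation}\label{eq:bias}
\|\EE\Phi_\ell-\psi_\ell(\cdot-x_\ell)\|_{L^2(H_\ell)}\le e^{-D}\le M^{-3}.
\end{equation}

Use disjoint readings for different blocks, and put
\[
\Phi=\bigotimes_\ell\Phi_\ell,\qquad\psi_\theta=\bigotimes_\ell\psi_\ell(\cdot-x_\ell).
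\]
Construct an independent copy $\Phi'$ from further readings. The total number used is at most $10(q+1)Db\le60\gamma DN/L$. This is at most $N/2$ if $c_0\le1/120$.

\emph{Step 4: estimating $\zeta$.}
By \eqref{eq:beta}, $(P_qv)_u=[v^{(u)},v]$ for a vector with $\|v^{(u)}\|\le\beta_q$. Hence $\zeta_u=\langle B\Pi v^{(u)},\theta\rangle_w$. Apply Lemma~\ref{lem:phase}(a) to each $u$, using the remaining readings, with parameters $D'=\lceil\gamma\rceil$ and $b'=\lfloor N/(8D')\rfloor\ge N/(32\gamma)$. By \eqref{eq:split}, the resulting estimates satisfy
\[
\|\widehat\zeta_u-\zeta_u\|_{L^{2D'}}\le C\beta_q\sqrt{\tau\gamma/N}\le C\sqrt\gamma\,\Psi(A).
\]
Since $m^{1/D'}\le e$, it follows that $\EE|\widehat\zeta-\zeta|_\infty^2\le C\gamma\Psi(A)^2$.

\emph{Step 5: the weights.}
For $y=(y_\ell)\in\prod_\ell H_\ell$, put $v(y)=\widehat\zeta+\sum_\ell\sigma_\ell y_\ell$. Let $\Omega_j$ be the set of $y$ for which $g_j$ is the center nearest to $v(y)$ in $\ell_\infty^m$, with ties broken by index. Define
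\[
W_j=\operatorname{Re}\int_{\Omega_j}\Phi\,\overline{\Phi'},\qquad
\pi_j(f)=\EE\int_{\Omega_j}|\psi_\theta|^2 .
\]
By the Cauchy--Schwarz inequality, independence and \eqref{eq:var},
\[
\EE\Big(\sum_j|W_j|\Big)^2\le\Big(\EE\int|\Phi|^2\Big)^2\le e^{C\gamma^2D}\le e^{Cc_0L/\gamma}.
\]
Here $C$ does not depend on $c_0$. Since $Q\ge L/(200\gamma)$, a small choice of $c_0$ gives (a).

Suppose $\|\theta\|_A\le3$. By \eqref{eq:bias}, the $L^2$ distance from $\EE\Phi$ to the unit vector $\psi_\theta$ is at most $(1+M^{-3})^{3\gamma}-1\le CM^{-2}$. Since $\Phi$, $\Phi'$ and $\widehat\zeta$ are independent,
\[
\sum_j|\EE W_j-\pi_j(f)|\le\int\big||\EE\Phi|^2-|\psi_\theta|^2\big|\le CM^{-2}.
\]
Finally, draw $y$ with density $|\psi_\theta|^2$, independently of $\widehat\zeta$. The index $j$ with $y\in\Omega_j$ has law $\pi(f)$, and
\[
v(y)-\theta=\widehat\zeta-\zeta+\sum_\ell\sigma_\ell(y_\ell-x_\ell).
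\]
Step 4, \eqref{eq:max} and \eqref{eq:beta} give
\[
\big(\EE|v(y)-\theta|_\infty^2\big)^{1/2}
\le C\sqrt\gamma\Big(\Psi(A)+\sum_\ell\sigma_\ell\beta_\ell\Big)
\le C\gamma^{3/2}\frac LD\Psi(A)\le C\gamma^{9/2}\Psi(A).
\]
Some center is within $\eta(A)$ of $\theta$. Hence the center nearest to $v(y)$ satisfies $|g_j-\theta|_\infty\le2|v(y)-\theta|_\infty+\eta(A)$. This proves (b).
\end{proof}

\subsection{A Testing Bound}
The following form of Le Cam's two-point method applies to any observation scheme. Let $\mathbb P_f$ be the law of what is observed about one training input $f$.

\begin{lemma}\label{lem:test}
Let $\nu$ be a finitely supported signed measure on $\cK$ with $|\nu|(\cK)=1$. Suppose its atoms have mutual distances at least $\delta\in(0,1]$, and the signed measure $\int\mathbb P_f\,d\nu(f)$ has total absolute mass at most $1/(2n)$. Then the minimax risk is at least $\delta^{2s}/8$.
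\end{lemma}
\begin{proof}
Take $\rho_\cK=|\nu|$. On the atoms put $F(f)=\frac12\delta^s\operatorname{sign}\nu(\{f\})$. This function is $s$-H\"older with constant one. Extend it to $\cK$ by McShane's formula and clip it. Consider the two models $Y=F(f)$ and $Y=-F(f)$. The total variation distance between their laws of one record equals the total absolute mass of $\int\mathbb P_f\,d\nu$. For $n$ records it is therefore at most $1/2$. In $L^2(\rho_\cK)$,
\[
\|\widehat F-F\|^2+\|\widehat F+F\|^2\ge2\|F\|^2=\delta^{2s}/2 .
\]
Integrating against the minimum of the two laws shows that the two risks sum to at least $\delta^{2s}/4$.
\end{proof}

\section{Proof of Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
It suffices to use the original definition of $p_k$, which gives the larger value.

\emph{The term $\eta_n$.}
Assume $\eta_n>0$. The set $\cK$ is compact in $C(\cX)$, so choosing farthest points successively gives $n+1$ functions at mutual distances at least $\eta_n$. Let $\rho_\cK$ be uniform on them. Give them independent random labels $\pm\eta_n^s/2$, extended as in Lemma~\ref{lem:test}. Each function is absent from the training set with probability $(1-1/(n+1))^n\ge1/e$. On that event its label is independent of the data. Averaging over labels gives $\cR\ge\eta_n^{2s}/(4e)$, for any fixed noise law.

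\emph{The term $\Psi$.}
Let $k\le L$ attain the maximum in \eqref{eq:Psi}. Let $K^\tau$ be the reproducing kernel for $\|\cdot\|_\tau$. As in greedy kernel interpolation \cite{DSW}, choose $x_1,\dots,x_k$ successively so that $K^\tau_{x_i}$ is as far as possible from the span of its predecessors. Each of these distances is at least $p_k$. Let $H$ be the span of the $k$ sections. In the Gram--Schmidt basis, the map $f\mapsto(f(x_1),\dots,f(x_k))$ on $H$ is triangular, with determinant at least $p_k^k$.

Put $R=e^{-3}$ and $\delta=R\sqrt k\,p_k/(6L)=R\Psi/6$. The ball $\{f\in H:\|f\|_\tau\le R\}\subset\cK$ contains a cube of side $2R/\sqrt k$. Its image in $\RR^k$ thus has volume at least $(2Rp_k/\sqrt k)^k$. A maximal $\delta$-separated subset of this image in $\ell_\infty^k$ has at least
\[
\Big(\frac{Rp_k}{\sqrt k\,\delta}\Big)^k=\Big(\frac{6L}k\Big)^k>\Big(\frac{2eL}k\Big)^k\ge\binom{L+k}k
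\]
points. The last number is the dimension of the space of polynomials of degree at most $L$ on $H$. Hence a signed measure $\nu$, supported on the corresponding functions and normalized by $|\nu|(\cK)=1$, annihilates all these polynomials. Its atoms are $\delta$-separated in $C(\cX)$.

If $N<\log n$, then $L=N$. Let the readings take values $\pm1$, with mean $f(t)$. The density of $\mathbb P_f$ with respect to $\mathbb P_0$ is $\prod_{i\le N}(1+Z_if(t_i))$, a polynomial of degree at most $L$ in $f$. Therefore $\int\mathbb P_f\,d\nu=0$.

If $N\ge\log n$, then $L=\lceil\log n\rceil$. Take standard Gaussian noise. With $v=(f(t_1),\dots,f(t_N))$, the density has the Hermite expansion
\[
\exp\big(\langle Z,v\rangle-|v|_2^2/2\big)=\sum_{\alpha\in\mathbb N_0^N}\frac{v^\alpha}{\alpha!}\mathrm{He}_\alpha(Z).
\]
The terms with $|\alpha|\le L$ are annihilated by $\nu$. For each atom $f$, the remainder has squared $L^2(\mathbb P_0)$ norm
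\[
\EE\sum_{j>L}\frac{|v|_2^{2j}}{j!}\le R^{2L}\Big(\int e^{f^2/R^2}d\mu\Big)^N
\le R^{2L}\Big(1+\frac2\tau\Big)^N\le e^{-4L}.
\]
We used $|f|\le R$, $\|f\|_{L^2(\mu)}^2\le R^2/\tau$, and $e^x\le1+2x$ on $[0,1]$. The total absolute mass of $\int\mathbb P_f\,d\nu$ is thus at most $e^{-2L}\le n^{-2}\le1/(2n)$.

In both cases Lemma~\ref{lem:test} gives $\cR\ge(R\Psi/6)^{2s}/8$. Combining the two lower bounds proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
The loss is at most $4$, so the failure events of Lemmas~\ref{lem:cells} and~\ref{lem:select} contribute at most $8M^{-2}$. Condition on the first three groups, outside these events. Call $f$ \emph{good} if $\|\theta(f)\|_{\widehat A}\le3$, and set $\pi(f)=0$ for other $f$. Define
\[
S_j^0=\EE\,\pi_j(f),\qquad S_j^1=\EE[F_\rho(f)\pi_j(f)],\qquad
\Delta=\sum_j\big(|\widehat S_j^0-S_j^0|+|\widehat S_j^1-S_j^1|\big).
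\]
The readings are independent of $Y$ given $f$, so $\EE[YW_j\mid f]=F_\rho(f)\EE[W_j\mid f]$. We bound $\Delta$ by the sampling error, the bias on good inputs, and the contribution of the other inputs. Lemmas~\ref{lem:select} and~\ref{lem:weights} give
\[
\EE\Delta\le2\Big(\sqrt{Je^Q/n_0}+CM^{-2}+3\cdot9^{-Q}e^{Q/2}\Big)\le CM^{-2}.
\]
For the last step, note that $Q\ge2\gamma$ and $Je^Q/n_0\le C\exp\big(-\frac{\log n}{10\gamma}+\frac{\log n}{50\gamma}\big)\le CM^{-4}$.

Put $\mathcal E(v)=\EE\sum_j\pi_j(f)(v_j-F_\rho(f))^2$, the expectation being over a fresh input. Since $S_j^0\ge0$, the objective in \eqref{eq:fit} differs by at most $2\Delta$ from $\mathcal E(v)$ minus a constant. Hence $\mathcal E(\widehat v)\le\mathcal E(v)+4\Delta$ for every feasible $v$.

By \eqref{eq:cells} and Lemma~\ref{lem:weights}(b), every $\Lambda$-Lipschitz function $G$ on $\ell_\infty^m$ and every good $f$ satisfy
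\begin{equation}\label{eq:transfer}
\sum_j\pi_j(f)\big(G(g_j)-G(f(\bar z))\big)^2\le C\Lambda^2\varepsilon^2=C\varepsilon^{2s}.
\end{equation}
Consider the $\Lambda$-Lipschitz function
\[
G_*(x)=\operatorname{clip}\Big(\inf_{f'\in\cK}\big\{F_\rho(f')+\Lambda|x-f'(\bar z)|_\infty\big\}\Big).
\]
We have $t^s\le\varepsilon^s+\Lambda t$ for $t\ge0$, and $\|f-f'\|_\infty\le|f(\bar z)-f'(\bar z)|_\infty+2\varepsilon$ on $\cK$. It follows that $|G_*(f(\bar z))-F_\rho(f)|\le3\varepsilon^s$. The vector $v^*_j=G_*(g_j)$ is feasible, and \eqref{eq:transfer} gives $\mathcal E(v^*)\le C\varepsilon^{2s}$.

Now apply \eqref{eq:transfer} to $\widehat G$:
\[
\|\widehat F-F_\rho\|_{L^2(\rho_\cK)}^2\le2\mathcal E(\widehat v)+C\varepsilon^{2s}+12\cdot9^{-Q}
\le C\varepsilon^{2s}+8\Delta+CM^{-2}.
\]
Take expectations and insert the bound on $\varepsilon$ from Lemma~\ref{lem:select}. Since $M^{-2}\le4\Psi^{2s}$ by \eqref{eq:range}, the result follows.
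\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sob}]
We use three classical facts about $W_2^r([0,1]^d)$. First, $\eta_n\asymp(\log n)^{-a}$ \cite{BS}. Second, $\|f\|_\infty\le Ck^{1/2-a}\|f\|_{W_2^r}$ if $f$ vanishes on a regular grid of order $k$ points \cite{WS}. Third, the Gagliardo--Nirenberg inequality gives $\|f\|_\infty\le C\|f\|_{L^2}^{1-1/(2a)}\|f\|_{W_2^r}^{1/(2a)}$.

Put $k_*=\tau^{1/(2a)}$ and $\kappa=\max\{k,k_*\}$. The last two facts give $p_k\le C\kappa^{1/2-a}$. Conversely, any set of fewer than $k$ points misses an open cube of volume $c/\kappa$. A smooth bump of height $c'\kappa^{1/2-a}$ on that cube has $\|\cdot\|_\tau\le1$. Hence
\[
p_k\asymp\max\{k,k_*\}^{1/2-a}.
\]
If $k_*\le L$, then $\Psi\asymp L^{-1}(k_*^{1-a}+L^{1-a})$ and $\eta_n\le CL^{-a}$. If $k_*>L$, then $L=\lceil\log n\rceil$ and $\Psi\le CL^{-a}\asymp\eta_n$. In both cases $\eta_n+\Psi\asymp\phi$, and Theorem~\ref{thm:general} applies.

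For exact readings, the lower bound from $\eta_n$ is unchanged. Take $N+1$ disjoint smooth bumps of height $\delta=cN^{-a}$, all of whose signed sums lie in $\cK$. Let $\nu$ give each sum the mass $2^{-N-1}$ times the product of its signs. Any $N$ locations miss a bump, so $\int\mathbb P_f\,d\nu=0$. Lemma~\ref{lem:test} gives a risk of at least $cN^{-2as}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The spectral measures of both kernels have a finite exponential moment. By the Cauchy--Schwarz inequality, functions in $\cK$ extend holomorphically, with a uniform bound, to a complex neighborhood of the cube. Tensor Chebyshev interpolation with $b=\lceil C\log N\rceil$ nodes per coordinate therefore has error at most $1/N$ on $\cK$. In particular $p_k\le1/N$ for $k>b^d$.

The interpolants $P$ satisfy Nikolskii's inequality $\|P\|_\infty\le b^d\|P\|_{L^2([0,1]^d)}$. Thus $p_k\le p_1\le Cb^d\tau^{-1/2}$. Together with \eqref{eq:range}, this gives
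\[
(2NL)^{-1/2}\le\Psi\le Cb^{3d/2}(NL)^{-1/2}.
\]
A volume bound in the space of interpolants shows that $\eta_n\le2/N$ if $n\ge(5N)^{b^d}$. This holds in the stated range, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
We have $\|K_x-K_y\|_{\HK}\le|x-y|/\sigma$. Assumption~\ref{as:K} thus holds with $h=\sigma/(5N)$ and $\log M\le C_\sigma d\log(dN)$. As $n\to\infty$, we have $\eta_n\to0$ and eventually $L=N$. Part (i) follows from Theorem~\ref{thm:general} and $\Psi\le L^{-1/2}$.

For (ii), let $c_\sigma=\frac18\min\{1,\sigma^{-2}\}$. The Gilbert--Varshamov bound gives $k=\lfloor e^{c_\sigma d}\rfloor\ge4N$ vertices $x_i$ of the cube with $|x_i-x_j|^2\ge d/4$. Their Gram matrix has operator norm at most $1+ke^{-d/(8\sigma^2)}\le2$. Let $P$ project onto the span of the representers of the $N$ functionals. Then $\sum_i\|PK_{x_i}\|_{\HK}^2\le2N$, so some $i$ has $\|(I-P)K_{x_i}\|_{\HK}^2\ge1/2$. Normalize this residual to obtain $f_0\in\cK$. All $N$ functionals vanish on $f_0$, and $f_0(x_i)\ge2^{-1/2}$. Apply Lemma~\ref{lem:test} with $\delta=1$ and masses $\pm1/2$ at $\pm f_0$.
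\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Use the version of $p_k$ with arbitrary subspaces. The kernel $K^\tau$ has eigenvalues $\widetilde\lambda_i=\lambda_i/(1+\tau\lambda_i)\asymp\min\{\lambda_i,1/\tau\}$. Its real trigonometric eigenfunctions are bounded by $\sqrt2$. Removing the first $k-1$ of them gives $p_k^2\le2\sum_{i\ge k}\widetilde\lambda_i$.

Conversely, take a closed subspace of codimension less than $k$. The supremum of $\|f\|_\infty^2$ over its unit ball is the maximum of the diagonal of its reproducing kernel. This is at least the $\mu$-integral of that diagonal, which is at least $\sum_{i\ge k}\widetilde\lambda_i$ by Ky Fan's principle. Substituting $p_k^2\asymp\sum_{i\ge k}\widetilde\lambda_i$ in Theorem~\ref{thm:general} completes the proof.
\end{proof}

\end{document}
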